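# Minimum Fronthaul and the Rate–Fronthaul Tradeoff of Sparsely Loaded Cloud-RAN at Fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much fronthaul a sparsely loaded uplink cloud radio access network (C-RAN) needs when its $M$ remote radio heads (RRHs) may compress nonlinearly. On average $s$ users are active on $N_c$ subcarriers, and each sends one symbol at a fixed peak SNR $P$. The fading is i.i.d. Rayleigh with bounded i.i.d. large scale gains. Both $s\ge M^{1-o(1)}$ and $N_c/s$ grow as powers of $M$. For unit gains and $P<\lim\ln(N_c/s)/\ln M$, we prove that exact active user detection requires a total fronthaul of
$$(1+o(1))\,\frac{N_c(\ln s)^{1+P}\ln M}{(1+P)\,M^{P}}\quad\text{nats},$$
and that a one-way polynomial-time scheme attains this value. Channel-independent linear compression needs order $N_c\ln s$ complex numbers. Polynomially above the detection threshold, we determine the largest one-way rate per user. The gap is bounded when forwarded noise dominates the load, and is $O(\ln\ln M)$ otherwise. In the first regime, a compression rate $\alpha$ reduces the effective SNR by $\alpha^{1/(1+P)}$ up to logarithmic factors, compared with $\alpha$ for linear compression. We also determine the rate with feedback to within $O(\ln\ln M)$. The detection converse allows unlimited interaction. All these converses for general compression allow global channel knowledge at the RRHs if each subcarrier is shared by at least $M$ potential users.

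**Index Terms**—Cloud radio access network, fronthaul compression, active user detection, multi-access fading, interactive lower bounds.

## I. Introduction

In an uplink C-RAN, the RRHs describe their received signals to a pool of baseband units (BBU) over capacity-limited fronthaul links. With bursty traffic, most user equipments (UEs) are silent in any one slot, so one hopes to dimension the fronthaul by the traffic rather than by the bandwidth. Rao and Lau [1] pursued this with compressive sensing. In their scheme each RRH keeps a fraction $\alpha$ of its signal dimensions. They bound the average sum rate by $s\log(1+M\alpha P)$, and they nearly attain this bound when $P\gg N_c$. Their question of how much fronthaul a given rate requires was thereby answered for one linear scheme at very high SNR. At fixed SNR, the factor $\alpha$ is a serious loss, known as noise folding [2].

General results on C-RAN capacity do not settle the question. The approximations in [3], [4] have additive gaps of a bit or more per channel use, whereas the whole sum rate per subcarrier vanishes in a sparsely loaded network. The exact results in [5] assume that the relays do not know the codebooks. Schemes for fronthaul-limited activity detection are designed and compared in [6], [7].

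The closest work is in distributed statistics. Forwarding only unusually large observations is known as censoring [8]. Amiraz, Krauthgamer and Nadler [9] analyze thresholding and voting for sparse Gaussian means, and they observe that more machines can reduce the total communication. Their model has no fading or data, and they give no matching converse. The lower bounds of Shamir [10] and Braverman et al. [11] are order bounds, based on bounded or truncated likelihood ratios. Three difficulties remain in the C-RAN problem.

- **Unbounded Likelihood Ratios.** At fixed SNR, the useful samples are rare coincidences of strong fading and aligned noise. A tight converse must price these tail events exactly.
- **Multi-access Fading and Channel Knowledge.** The BBU must decide which UE occupies a subcarrier. Its channel state information (CSI) changes the leading constant, and feedback can pass that CSI to the RRHs.
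- **Rate Versus Fronthaul Loading.** Censored samples resolve amplitude and phase with different precision. A bounded-gap result must show that no other compressor resolves them better.

We address these difficulties under Assumptions 1–3 below. Theorems 1 and 2 give the minimum fronthaul for detection, including its constant when forwarded noise dominates. Theorem 3 gives the rate–fronthaul tradeoff. The main new tool is Lemma 4, which shows that any message of small information cost acts as a censoring rule up to a negligible remainder.

Several tools are borrowed. We use the factorization of protocols from [12] and the direct-sum argument under the idle hypothesis from [11]. The detection scheme uses an approximate membership filter [13] in the linear-algebraic form of [14], [15]. Lemma 3 is a soft covering argument in the manner of [16].

*Notations*: Logarithms are natural, limits are as $M\to\infty$, and $\Lambda=\ln M$. The positive constants $C,c_0,\delta$ do not depend on $M$ and may change between occurrences. A quantity is *polynomially large* if it is at least $M^\delta$. An event has *overwhelming probability* if its complement is less likely than every fixed power of $1/M$. We write $P_\mu=\mathcal{CN}(\mu,1)$ and $\ell_\mu=dP_\mu/dP_0$, and $D$ denotes relative entropy.

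## II. System Model

### A. Topology and Traffic

There are $M$ single-antenna RRHs and $N_c$ subcarriers, each shared by $K$ UEs. On subcarrier $c$, RRH $i$ receives
$$y_i^{[c]}=\sum_{k=1}^K H_{ik}^{[c]}x_k^{[c]}+n_i^{[c]},$$
where the noise is i.i.d. $\mathcal{CN}(0,1)$. Let $\mathbf y_i$ collect the samples of RRH $i$, let $\mathbf x$ collect all transmitted symbols, and let $\mathcal T$ be the support of $\mathbf x$.

**Assumption 1 (Channel Model).** $H_{ik}^{[c]}=g_{ik}^{[c]}h_{ik}^{[c]}$, where all factors are independent and known to the BBU. Each $h$ is $\mathcal{CN}(0,1)$. The gains $g\ge0$ have a common fixed law with $\mathbb Eg^2=1$ and essential supremum $\bar g<\infty$.

**Assumption 2 (Sparse Traffic).** Each UE is active independently with probability $s/(KN_c)$. Active UEs send independent uniform points of a common finite constellation $\mathcal X\subset\{x:0<|x|^2\le P\}$, where $P$ is fixed. With $p=s/N_c$,
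$$s=M^{\sigma+o(1)},\qquad p=M^{-b+o(1)},\qquad 1\le K\le M^{O(1)},$$
for fixed $\sigma\ge1$ and $b>0$.

Throughout, $\rho=P\bar g^2$ and $\lambda=1+\rho$. A subcarrier is *idle* if none of its UEs is active. An active UE is *lone* if no other UE on its subcarrier is active. Fix $j_0$ such that $N_cp^{j_0+1}\to0$. With probability tending to one, no subcarrier has more than $j_0$ active UEs.

**Remark 1 (Relation to [1]).** The signal model is that of [1]. We use i.i.d. gains without exact normalization, and peak-limited symbols instead of Gaussian ones. Our rates refer to error-free recovery within one slot. The case $s\ge N_c$ is not treated.

### B. Fronthaul Protocols

Let $\mathcal S$ consist of all the CSI together with common randomness.

**Definition 1 (Protocol).** The RRHs write bits on a board that everyone can read. The board and $\mathcal S$ determine who writes next and when to stop. Each bit is a function of the board, $\mathcal S$ and the writer's samples. The BBU decides from $\mathcal S$ and the final board $\Pi$.

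The protocol has *loading* $B$ and *compression rate* $\alpha=B/N_c$ if the expected length of $\Pi$ is at most $MB$ nats. It is *one-way* if each RRH sends one fixed-length message $J_i$ that depends only on $(\mathbf y_i,\mathcal S)$. It is *CSI-free* if the CSI is used only in the final decision.

Feedback from the BBU is a function of the board and $\mathcal S$, so it is included at no cost.

**Assumption 3 (Use of CSI).** Either the protocol is CSI-free, or $K\ge M$.

Assumptions 1–3 are in force in all results. Our schemes are CSI-free, so they work for every $K$.

Two standard facts will be used. Grouping the bits by writer gives [12]
$$\Pr(\Pi=\pi\mid \mathbf y_1,\dots,\mathbf y_M,\mathcal S)=\prod_iF_i(\pi,\mathbf y_i,\mathcal S).\tag{1}$$
The boards form a prefix-free set, and the samples are independent given $(\mathbf x,\mathcal S)$. Hence
$$\sum_{i,c}I(y_i^{[c]};\Pi\mid\mathbf x,\mathcal S)\le H(\Pi\mid\mathcal S)\le MN_c\alpha.\tag{2}$$

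### C. Threshold Crossings

For $q\in(0,1)$, call a sample a *hit* if $|y|^2>\theta=\ln(1/q)$. An idle subcarrier produces a hit with probability $q$. A lone UE sending $x$ produces one with probability
$$\beta_x(q)=\mathbb E\,q^{1/(1+|x|^2g^2)}.$$
Write $\beta=\beta_{\sqrt P}$. These functions are increasing and concave in $q$, and $\beta_x\le\beta$. For unit gains, $\beta(q)=q^{1/(1+P)}$.

**Lemma 1 (Hit Probabilities).** As $q\to0$, $\beta(q)=q^{1/\lambda+o(1)}$, and $\beta(tq)/\beta(q)\to t^{1/\lambda}$ for fixed $t>0$. If $q=M^{-a+o(1)}$ with $a>0$, then:

1. For fixed $g_0<\bar g$, the event $g\le g_0$ contributes at most $M^{-\delta}\beta(q)$ to $\beta(q)$.
2. $\beta_x(q)\le\beta(q)\big(e^{-c_0\Lambda(\sqrt P-|x|)}+M^{-\delta}\big)$ for $|x|^2\le P$.
3. If $p\beta(q)\le q$, the unconditional hit probability is at most $(1+o(1))q+p\beta(q)$.

*Proof:* See Appendix A.

## III. Active User Detection with Minimum Fronthaul

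Define $q^*$ and $\alpha^*$ by
$$M\beta(q^*)=\ln s,\qquad \alpha^*=\frac{q^*\ln M}{\lambda}.\tag{3}$$
Both are $M^{-\lambda+o(1)}$ by Lemma 1.

### A. Detection Algorithm

> **Challenge 1:** Identify every active UE at compression rate $(1+o(1))\alpha^*$.

Fix small $\epsilon,\eta>0$ and a large integer $n_0$. Put $q=(1+\epsilon)q^*$ and $R=\lceil(1+\epsilon)N_cq\rceil$. Call RRH $i$ *strong* for UE $(c,k)$ if
$$\sqrt P\,|H_{ik}^{[c]}|\ge(\rho/\lambda-\eta)\sqrt\theta,$$
and let $\zeta$ be the probability of this event. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge M^{1+\eta}\zeta$. The common randomness provides independent uniform vectors $\mathbf a_{ic}\in\mathbb F^R$ and scalars $t_{ic}\in\mathbb F$.

*Algorithm 1 (Censoring, Filtering and Voting)*

- **Step 1 (Compression):** RRH $i$ sends a vector $\mathbf z_i\in\mathbb F^R$ with $\mathbf a_{ic}^T\mathbf z_i=t_{ic}$ for every subcarrier $c$ on which it has a hit. It computes $\mathbf z_i$ from these equations alone, and sends zero if they have no solution.
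- **Step 2 (Flags):** The BBU flags every pair $(i,c)$ with $\mathbf a_{ic}^T\mathbf z_i=t_{ic}$. Let $n_c$ be the number of flags on subcarrier $c$. Let $n_{ck}$ count those from RRHs that are strong for $(c,k)$.
- **Step 3 (Decision):** UE $(c,k)$ is declared active if $n_{ck}\ge n_0+M^{\eta/2}\zeta n_c$.

**Theorem 1 (Achievable Loading).** Suppose that $\rho<b$ and that all symbols have $|x|^2=P$. For every $\epsilon'>0$, Algorithm 1 with suitable parameters achieves $\Pr(\hat{\mathcal T}=\mathcal T)\to1$ with $\alpha\le(1+\epsilon')\alpha^*$. It is one-way, CSI-free and runs in polynomial time.

*Proof:* See Appendix B.

**Remark 2 (Role of False Flags).** Listing the hits exactly costs $\ln(1/q)\sim\lambda\ln M$ nats per hit. Algorithm 1 pays about $(\ln M)/\lambda$, which is smaller by a factor $\lambda^2$. It can tolerate many false flags because only about $M^{1/\lambda}$ RRHs are strong for any given UE.

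### B. Lower Bound for Interactive Protocols

> **Challenge 2:** Show that no protocol improves on $\alpha^*$.

We first turn reliable recovery into a requirement on divergences. Let $\Pi_{\mathbf x}$ be the law of the BBU's observation given $\mathbf x$ and its side information.

**Lemma 2 (Neighboring Signals).** Suppose that $\mathbf x$ is recovered with probability tending to one. Let $\mathcal N(\mathbf x)$ be a set of other signals, each at least $\kappa$ times as likely as $\mathbf x$ given the side information. Suppose that $|\mathcal N(\mathbf x)|\ge(1-o(1))n$ with probability tending to one, that $\mathbb E|\mathcal N(\mathbf x)|=O(n)$, and that $\kappa n\to\infty$. Then
$$\mathbb E\sum_{\mathbf x'\in\mathcal N(\mathbf x)}D(\Pi_{\mathbf x}\|\Pi_{\mathbf x'})\ge(1-o(1))\,n\ln(\kappa n).$$

*Proof:* An estimate whose posterior probability is at most $1/2$ is at least as likely to be wrong as right. Hence the true signal has posterior probability above $1/2$ with probability tending to one. On that event, the likelihood ratios $L_{\mathbf x'}=d\Pi_{\mathbf x'}/d\Pi_{\mathbf x}$ satisfy $\kappa\sum L_{\mathbf x'}<1$. Jensen's inequality then gives $\sum(-\ln L_{\mathbf x'})\ge|\mathcal N|\ln(\kappa|\mathcal N|)$. Take expectations of the positive parts, and use $\mathbb E(-\ln L)_+=D+\mathbb E(\ln L)_+\le D+1$. ∎

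Next we isolate one sample.

**Definition 2 (Local Experiment).** A side variable $S$ contains channels $(g_k,h_k)_{k\le K}$ distributed as in Assumption 1. A discrete message $J$ is generated from $S$ and an independent sample $y\sim P_0$. Either $K\ge M$, or the message kernel is independent of these channels. The *cost* of the experiment is $I(y;J\mid S)$.

Fix $x$ with $0<|x|^2\le P$. Draw $k$ uniformly, and put
$$\mu=g_kh_kx,\qquad w(y)=\frac{\Pr(J\mid y,S)}{\Pr(J\mid S)},\qquad \bar\ell(y)=\mathbb E\,\ell_\mu(y).$$
Here $\mathbb E$ averages over $(S,k,J)$, with $J\sim\Pr(\cdot\mid S)$, and $\mathbb E_J$ averages over $J$ alone. Thus $\mathbb E_Jw(y)=1$ and $\int w\,dP_0=1$. The cost equals $\mathbb E\int(w\ln w-w+1)\,dP_0$. The next two lemmas are uniform in $x$.

**Lemma 3 (CSI Does Not Improve Censoring).** Let $f(y,S)\in[0,1]$, and suppose that $f$ is independent of the channels if $K<M$. Let $\omega(y,g_k,h_k)\in[0,\Lambda^2]$ satisfy $\mathbb E[\omega\mid y]\le1$ when $y\sim P_\mu$. Then
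$$\mathbb E\int f\omega\,dP_\mu\le(1+\Lambda^{-1})\,\mathbb E\int f\bar\ell\,dP_0+M^{-1-\delta}.$$
Moreover, $\mathbb E\int f\,dP_0\le q$ implies $\mathbb E\int f\bar\ell\,dP_0\le\beta_x(q)$.

*Proof:* See Appendix C.

**Lemma 4 (Structure of Cheap Messages).** Suppose that the cost is at most $r=M^{-a+o(1)}$, where $0<a\le\lambda$. Fix $0<\gamma<\lambda^{-2}$ and put $W=r^{-\gamma}$. Write $w=1+u+v$, where
$$u=(w-W)_+,\qquad v=\min(w,W)-1.$$
Define $f=\mathbb E_Ju\in[0,1]$, $A=\int|v|\,dP_\mu$ and $\chi(t)=t^2/(1+t)$. Then
$$\mathbb E\int f\,dP_0\le\frac r{\ln W},\qquad \mathbb E\chi(A)\le M^{-a/\lambda-\delta}.\tag{4}$$

*Proof:* See Appendix D.

Thus $f$ is a censoring rule that pays $\ln W$ nats for each sample it retains, and $v$ contributes negligibly.

**Theorem 2 (Necessary Loading).** For any constellations and any protocols with $\Pr(\hat{\mathcal T}=\mathcal T)\to1$, we have $\liminf\alpha/\alpha^*\ge1$.

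*Proof:* See Appendix E.

**Corollary 1 (Minimum Fronthaul).** The minimum total fronthaul for exact detection is $M^{o(1)}\max\{s,N_cM^{-\rho}\}$. If $\rho<b$, it is $(1+o(1))MN_c\alpha^*$, with or without interaction. For unit gains,
$$MN_c\alpha^*=\frac{N_c(\ln s)^{1+P}\ln M}{(1+P)M^P}.$$

*Proof:* Theorems 1 and 2 give the second claim. For the first, achievability follows from Theorem 3 below by letting $a\uparrow\min\{\lambda,1+b\}$. In view of Theorem 2, it remains to exclude $MB=o(s)$. In that case the board has at most $s/4$ bits with probability tending to one. Given $\mathcal S$, such boards yield at most $2^{s/4+1}$ estimates. However, $|\mathcal T|\ge s/2$ with probability tending to one, and each such set has probability at most $2^{-s/2}$. So detection fails. ∎

**Remark 3 (Fronthaul Proportional to Traffic).** A total fronthaul of $sM^{o(1)}$ is possible exactly when $P\bar g^2\ge\lim\ln(N_c/s)/\ln M$.

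## IV. Tradeoff Between User Rate and Fronthaul Loading

> **Challenge 3:** Find the largest rate that a given compression rate supports.

We call the rate $\ln|\mathcal X|$ per active UE *achievable* if some constellations of that size and some protocols give $\Pr(\hat{\mathbf x}=\mathbf x)\to1$. The average sum rate is then $s\ln|\mathcal X|$. We write $R^*=Z+O(\Delta)$ if, for some $C$, a rate of at least $Z-C\Delta$ is achievable and every achievable rate is eventually at most $Z+C\Delta$.

*Algorithm 2 (Censored Sample Forwarding)*

- **Step 1 (Modulation):** For a parameter $d\le1$, use the radii $\sqrt P-jd/\Lambda$ for integers $0\le j\le1/d$. Use the same $\lfloor\sqrt\Lambda/d\rfloor$ equally spaced phases on each radius.
- **Step 2 (Compression):** A public coin selects each pair $(i,c)$ with probability $\tau$. Each RRH sends the index and the finely quantized value of every selected hit.
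- **Step 3 (Recovery):** On each subcarrier, the BBU makes a maximum likelihood decision among the signals with at most $j_0$ active UEs.

**Theorem 3 (Tradeoff Results).** Let $\alpha=M^{-a+o(1)}$ with $0<a<\min\{\lambda,1+b\}$.

- **One-way protocols:**
$$R^*=\ln\big(M\min\{\beta(\alpha),\alpha/p\}\big)+O(\ln\ln M).\tag{5}$$
If in addition $a\rho<b\lambda$, then
$$R^*=\ln\Big(M\beta\Big(\frac{\alpha}{\ln M}\Big)\Big)-\frac12\ln\ln M+O(1).\tag{6}$$
- **Interactive protocols:**
$$R^*=\ln\big(M\min\{1,\alpha/p\}\big)+O(\ln\ln M),\tag{7}$$
and two rounds suffice.

*Proof:* See Appendices F and G.

For $a>\min\{\lambda,1+b\}$, even detection fails by Corollary 1. The condition $a\rho<b\lambda$ says that most hits come from idle subcarriers. For unit gains, (6) reads
$$R^*=\ln\big(M\alpha^{1/(1+P)}\big)-\Big(\frac12+\frac1{1+P}\Big)\ln\ln M+O(1).$$

**Proposition 1 (Limit of Linear Compression).** Suppose that RRH $i$ sends $\mathbf A_i\mathbf y_i$ without quantization, where $\mathbf A_i\in\mathbb C^{R\times N_c}$ is chosen independently of the channels, signals and noise. Then detection requires $MR\ge(1-o(1))N_c(\ln s)/P$, and recovery requires $|\mathcal X|\le CMR/(N_c\ln M)$.

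*Proof:* Let $\mathbf P_i=\mathbf A_i^\dagger\mathbf A_i$, a projection of trace at most $R$. Changing $x_k^{[c]}$ by $\Delta$ gives divergence $|\Delta|^2\sum_i|H_{ik}^{[c]}|^2\mathbf P_i(c,c)$. Its average over $c$ and the channels is at most $|\Delta|^2MR/N_c$. Apply Lemma 2 with the neighbors of Appendix E for the first claim. For the second, use (11) in Appendix G with square cells. ∎

**Remark 4 (Interpretation).** The SNR loss $\alpha$ in [1] is unavoidable for such linear compression. Nonlinear one-way compression reduces it to $\alpha^{1/\lambda+o(1)}$ in the regime of (6). When $\rho<b$, feedback does not lower the fronthaul needed to find the active UEs, even in the constant. It does raise the pre-log of their rate.

## V. Numerical Example

The following values are evaluations of the asymptotic results, not simulations. Take unit gains, $P=1$ (0 dB), $s=M$ and $N_c=M^3$. To leading order, linear compression needs at least $M^3\ln M$ complex numbers for detection. Listing the hits takes $2M^2\ln^3M$ nats, and the optimum is $\frac12M^2\ln^3M$ nats.

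The table gives the limit of the rate divided by $\ln M$. For linear compression, $\alpha$ counts unquantized complex numbers instead of nats.

| $\alpha$ | Linear | Optimal one-way | Optimal interactive |
|---|---|---|---|
| $M^{-1/2}$ | at most $1/2$ | $3/4$ | $1$ |
| $M^{-1}$ | detection fails | $1/2$ | $1$ |
| $M^{-3/2}$ | detection fails | $1/4$ | $1$ |

## VI. Conclusion

For a sparsely loaded C-RAN with i.i.d. fading and fixed peak SNR, we have found the minimum fronthaul for detection and the single-slot tradeoff between rate and fronthaul. When forwarded noise dominates the load, the SNR appears in the exponent of both, and the results are sharp to the leading constant and to a bounded rate gap, respectively. We have not determined the leading constant for $\rho\ge b$, the value of CSI at the RRHs when $K<M$, or the effect of coding across slots.

## Appendix

### A. Proof of Lemma 1

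For every $g_1<\bar g$,
$$\Pr(g>g_1)\,q^{1/(1+Pg_1^2)}\le\beta(q)\le q^{1/\lambda}.$$
This gives $\beta(q)=q^{1/\lambda+o(1)}$. Taking $g_1>g_0$ shows that $g\le g_0$ contributes a fraction at most $Cq^{\delta}$ of $\beta(q)$. Item 1 and the limit of $\beta(tq)/\beta(q)$ follow.

For item 2, discard $g^2\le\bar g^2/2$ by item 1, and use
$$\frac1{1+|x|^2g^2}-\frac1{1+Pg^2}\ge\frac{(P-|x|^2)g^2}{\lambda^2}.$$

For item 3, the hypothesis gives $p\le q^{\rho/\lambda-o(1)}$. Subcarriers with two or more active UEs therefore contribute at most
$$\sum_{j\ge2}p^jq^{1/(1+j\rho)}\le q\sum_{j\ge2}\big(pq^{-\rho/(1+2\rho)}\big)^j=o(q).\qquad∎$$

### B. Proof of Theorem 1

*1) Loading.* We have $\theta\sim\lambda\Lambda$ and $\ln(1/\zeta)\sim(\rho/\lambda-\eta)^2\theta/\rho$. Hence $M\zeta$ and $|\mathbb F|$ are both $M^{1/\lambda+O(\eta)+o(1)}$. The loading is
$$R\ln|\mathbb F|=(1+\epsilon)^2(1+O(\eta)+o(1))N_c\alpha^*.$$

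*2) Flags.* Since $\rho<b$, we have $p\beta(q)=o(q)$, and $N_cq$ is polynomially large. By Lemma 1 and the Chernoff bound, each RRH has at most $(1+\epsilon/2)N_cq$ hits with overwhelming probability. The corresponding vectors $\mathbf a_{ic}$ are then linearly independent, except with probability at most $|\mathbb F|^{-\epsilon N_cq/2}$. We may therefore analyze the process in which all hits are flagged.

The scalars $t_{ic}$ of the non-hits are not used in Step 1. Thus non-hits are flagged independently with probability $1/|\mathbb F|$. Given $\mathbf x$, the pairs (channels, flag) on one subcarrier are i.i.d. over the RRHs.

*3) Inactive UEs.* The channels of an inactive UE are independent of the flags. Given $n_c$, its count $n_{ck}$ is binomial with parameters $(n_c,\zeta)$. It passes Step 3 with probability at most $(eM^{-\eta/2})^{n_0}$, which is $o(1/(KN_c))$ for large $n_0$.

*4) Lone UEs.* For small $\eta$, the quantity $M^{-\eta}/\zeta$ is polynomially large. Since $\mathbb En_c\le M^{-\eta}/\zeta+O(\Lambda)$, the threshold in Step 3 is at most $n_0+1$ with overwhelming probability.

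Write $y=\mu+n$ with $\mu=ghx$. A hit at an RRH that is not strong implies
$$|h|^2+|n|^2\ge\frac{|\mu|^2}\rho+(\sqrt\theta-|\mu|)^2=\frac\theta\lambda+\frac\lambda\rho\Big(|\mu|-\frac{\rho\sqrt\theta}\lambda\Big)^2\ge\Big(\frac1\lambda+\eta^2\Big)\theta.$$
This has probability $o(\beta(q))$, because
$$\Pr(|h|^2+|n|^2>t)=(1+t)e^{-t}.\tag{8}$$
So the number of strong hits is binomial with mean $((1+\epsilon)^{1/\lambda}+o(1))\ln s$. It is at most $n_0$ with probability $o(1/s)$.

*5) Collisions.* Suppose that $j\in[2,j_0]$ UEs are active on $c$, and let $k$ be one of them. A flag has probability at most $|\mathbb F|^{-1}+q^{1/(1+j\rho)}$.

At an RRH that is strong for $k$, a hit occurs if the interference plus noise exceeds $(1/\lambda+\eta)\sqrt\theta$ in the direction of $k$'s signal. Restrict the other gains to be close to $\bar g$. The conditional hit probability is then seen to be at least
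$$q^{t_j+O(\eta)+o(1)},\qquad t_j=\frac1{\lambda^2(1+(j-1)\rho)}<\min\Big\{\frac1{\lambda^2},\frac1{1+j\rho}\Big\}.$$
Both $(M\zeta)^{-1}$ and $|\mathbb F|^{-1}$ are $q^{1/\lambda^2+O(\eta)+o(1)}$. For small $\eta$, it follows that $\mathbb En_{ck}$ is polynomially large and exceeds $M^{\eta/2}\zeta\,\mathbb En_c$ by a polynomial factor. Both counts concentrate, so $k$ is detected with overwhelming probability.

A union bound completes the proof. ∎

### C. Proof of Lemma 3

We have
$$\bar\ell(y)=\mathbb E_g\Big[\frac1{1+|x|^2g^2}\exp\Big(\frac{|x|^2g^2|y|^2}{1+|x|^2g^2}\Big)\Big].$$
This increases with $|y|$, so the last claim is the Neyman–Pearson lemma.

Put $Z_k(y)=\omega(y,g_k,h_k)\ell_{g_kh_kx}(y)$. These variables are i.i.d. with mean at most $\bar\ell(y)$, and the quantity to be bounded is $\mathbb E\int fK^{-1}\sum_kZ_k\,dP_0$. This settles the case in which $f$ is independent of the channels.

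Now let $K\ge M$. Fix a small $\eta>0$, and call a term *small* if $\ell_{g_kh_kx}(y)\le M^{1-\eta}\bar\ell(y)$. The small terms contribute at most $\Lambda^2M\bar\ell$ to the average. By the Chernoff bound, they contribute more than $(1+\Lambda^{-1})\bar\ell$ with probability at most $\exp(-M^\eta/(3\Lambda^4))$. Their expected excess is therefore negligible.

The remaining terms contribute at most $\Lambda^2\Pr(\ell_\mu(y)>M^{1-\eta}\bar\ell(y))$, where $y=\mu+n$. Let $\rho_x=|x|^2\bar g^2$. Restricting $g$ to be close to $\bar g$ gives
$$\ln\bar\ell(y)\ge\Big(\frac{\rho_x}{1+\rho_x}-\eta\Big)|y|^2-C.$$
Also, $\ln\ell_\mu(y)=|y|^2-|n|^2$ and $|y|\le\sqrt{\rho_x}|h|+|n|$. The quadratic form $(\sqrt{\rho_x}t_1+t_2)^2/(1+\rho_x)-t_2^2$ has largest eigenvalue $\sqrt{\rho_x/(1+\rho_x)}$. Therefore
$$\ln(\ell_\mu/\bar\ell)\le\big(\sqrt{\rho/\lambda}+\eta\lambda\big)(|h|^2+|n|^2)+C.$$
Choose $\eta$ such that $\sqrt{\rho/\lambda}+\eta\lambda<1-\eta$. By (8), the remaining terms contribute at most $M^{-1-\delta}$. ∎

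### D. Proof of Lemma 4

Convexity gives $w\ln w-w+1\ge(w-W)_+\ln W$, which proves the first bound.

For the second, we use the following properties of $\chi$. It is convex and increasing on $[0,\infty)$, and
$$\chi(t_1+t_2)\le2\chi(t_1)+2\chi(t_2),\qquad \chi(|w-1|)\le2(w\ln w-w+1).$$
Note also that $|v|\le\min\{W,|w-1|\}$ and $\mathbb E_J|v|\le2$. Put $\theta'=(1-\eta)\ln(1/r)$. Split $A=A_1+A_2$ into the integrals over $|y|^2\le\theta'$ and $|y|^2>\theta'$.

On the first set, $\bar\ell\le e^{\theta'\rho/\lambda}$. Apply Jensen's inequality, and then Lemma 3 with $\omega=1$ to the function $\frac12\mathbb E_J\chi(|v|)\mathbf 1\{|y|^2\le\theta'\}$. This gives
$$\mathbb E\chi(A_1)\le Cr\,e^{\theta'\rho/\lambda}+2M^{-1-\delta}=Cr^{(1+\eta\rho)/\lambda}+2M^{-1-\delta}.$$
Since $a\le\lambda$, this is small enough for every fixed $\eta>0$.

For the second set, let
$$T_\mu=P_\mu(|y|^2>\theta')\le\exp\big(-(\sqrt{\theta'}-\sqrt\rho|h|)_+^2\big).$$
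Then $A_2\le WT_\mu$ and $\mathbb E_JA_2\le2T_\mu$. For $t\in(0,1]$ we have $\chi(A_2)\le A_2^{1+t}$, so $\mathbb E\chi(A_2)\le2W^t\,\mathbb ET_\mu^{1+t}$. The minimum of $|h|^2+(1+t)(\sqrt{\theta'}-\sqrt\rho|h|)_+^2$ is $\theta'(1+t)/(1+(1+t)\rho)$. Integrating over $h$ gives $\mathbb E\chi(A_2)\le r^{\xi-o(1)}$, where
$$\xi=(1-\eta)\frac{1+t}{1+(1+t)\rho}-\gamma t.$$
At $\eta=t=0$ we have $\xi=1/\lambda$ and $\partial_t\xi=\lambda^{-2}-\gamma>0$. Choosing $t$ small and then $\eta$ small makes $\xi>1/\lambda$. ∎

### E. Proof of Theorem 2

Suppose that $\alpha\le(1-\epsilon)\alpha^*$ along a subsequence.

*1) Reduction to one sample.* Tell the BBU, for its final decision only, the symbol that each UE would send if active. Detection then amounts to recovery of $\mathbf x$. Let $\mathcal N(\mathbf x)$ consist of the signals obtained by activating one UE on an idle subcarrier. Lemma 2 applies with $n=KN_c$ and $\kappa=s/(KN_c)$.

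Draw $(i,c)$ uniformly and condition on $c$ being idle. Take $y=y_i^{[c]}$ and $J=\Pi$. Let $S$ consist of $i$, $c$, $\mathcal S$ and the symbols on the other subcarriers. By Assumption 3, this is a local experiment. The conditioning event has probability at least $1-p$, so (2) bounds the cost by $r=(1-\epsilon/2)\alpha^*$ for large $M$.

By (1), activating UE $(c,k)$ with symbol $x$ multiplies the probability of $\Pi$ by a product of one factor for each RRH. The factor of RRH $i$ is $L=\int w\,dP_\mu$. Lemma 2 therefore gives
$$M\max_x\mathbb E[-\ln L]\ge(1-o(1))\ln s.\tag{9}$$

*2) Bound for one sample.* Since $\mathbb E_JL=1$, we have $\mathbb E[-\ln L]=\mathbb E\psi(L)$ with $\psi(t)=t-1-\ln t$. Using Lemma 4 with $a=\lambda$, write $L=1+U+V$, where $U=\int u\,dP_\mu\ge0$ and $|V|\le A$.

If $A\le1/2$, then $\psi'\le1$ gives $\psi(L)\le U+\psi(1+V)\le U+A^2$. If $A>1/2$, then $\psi(L)\le U+A+(-\ln L)_+$. Hence
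$$\psi(L)\le U+3\chi(A)+(-\ln L)_+\mathbf 1\{A>1/2\}.$$
Jensen's inequality gives $-\ln L\le\int|\ln\ell_\mu|\,w\,dP_0$. Each moment of the right side is at most the corresponding moment of $|\ln\ell_\mu(y)|$ for $y\sim P_0$, and is therefore bounded. Since $\Pr(A>1/2)\le6\mathbb E\chi(A)\le6M^{-1-\delta}$, Hölder's inequality shows that the last term has mean $o(1/M)$. By Lemma 3 and (4),
$$\mathbb E[-\ln L]\le(1+o(1))\,\beta(r/\ln W)+o(1/M).$$

Finally, $\ln W\sim\gamma\lambda\Lambda$. For $\gamma$ close to $\lambda^{-2}$, we get $r/\ln W\le(1-\epsilon/4)q^*$. By Lemma 1 and (3), the left side of (9) is at most $((1-\epsilon/4)^{1/\lambda}+o(1))\ln s$. This is a contradiction. ∎

### F. Proof of Theorem 3: Achievability

*1) Quantization.* Divide the plane into squares of side $M^{-C}$. Before thresholding, each RRH replaces each sample by the point of its square that has a public uniform offset. This averages the density over each square, and changes the law of the sample by $O(M^{-C})$ in total variation. For large $C$, we may therefore analyze unquantized samples. All samples have modulus below $M$ with probability tending to one, so an index and a value together cost at most $C_1\Lambda$ nats.

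*2) Parameters.* Put $\alpha'=\alpha/(8C_1\Lambda)$. The ratio $\beta(q)/q$ decreases from infinity to one, so there is a $q_0$ with $p\beta(q_0)=q_0$. Take $q=\max\{\alpha',q_0\}$ and $\tau=\alpha'/q$. Then $\theta$ is of order $\Lambda$, and
$$\tau\beta(q)=\min\{\beta(\alpha'),\alpha'/p\}.$$
The range of $a$ makes $M\tau\beta(q)$ and $N_c\alpha'$ polynomially large. By Lemma 1, each RRH forwards at most $3N_c\alpha'$ samples with overwhelming probability. These fit in $B/2$ nats.

*3) Pairwise errors.* Let $\mathbf x\ne\mathbf x'$ be two candidate signals on one subcarrier. Let $\mathsf p$ and $\mathsf p'$ be the resulting densities of $y$ given the channels, and put
$$\mathsf h=\mathbb E\int_{|y|^2>\theta}(\sqrt{\mathsf p}-\sqrt{\mathsf p'})^2dy.$$
The Bhattacharyya bound on the pairwise error probability is at most $\exp(-M\tau\mathsf h/2)$. We claim that $\mathsf h\ge c_0\beta(q)d^2$.

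Condition on the gains, and let $\mathsf h_g$ be the conditional value of $\mathsf h$. Put $\tilde{\mathbf x}=(g_kx_k)_k$, $\nu=(1+\|\tilde{\mathbf x}\|^2)^{-1}$ and $\mathbf m=\nu\tilde{\mathbf x}$, and define primed quantities in the same way. The two hit probabilities are $q^\nu$ and $q^{\nu'}$, so $\mathsf h_g\ge(q^{\nu/2}-q^{\nu'/2})^2$.

Given $y$, the small scale fading vector is Gaussian with mean $y\mathbf m^*$ and covariance at most $\mathbf I$. The Bhattacharyya coefficient $\varrho$ of its two conditional laws is thus at most $\exp(-|y|^2\|\mathbf m-\mathbf m'\|^2/4)$. If $t$ and $t'$ are the two marginal densities of $y$, then
$$t+t'-2\varrho\sqrt{tt'}\ge\max(t,t')(1-\varrho^2).$$
Integrating over hits gives $\mathsf h_g\ge q^{\min(\nu,\nu')}(1-e^{-\theta\|\mathbf m-\mathbf m'\|^2/2})$.

Combine the two bounds with the identity $\|\mathbf m-\mathbf m'\|^2+(\nu-\nu')^2=\nu\nu'\|\tilde{\mathbf x}-\tilde{\mathbf x}'\|^2$. We obtain
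$$\mathsf h_g\ge c_0\,q^{\min(\nu,\nu')}\min\big\{1,\ \Lambda\|\tilde{\mathbf x}-\tilde{\mathbf x}'\|^2+\Lambda^2(\nu-\nu')^2\big\}.\tag{10}$$

Restrict to the event that $g_k^2\ge2\bar g^2/3$ on both supports. There are two cases.

- Each signal has at most one active UE. Different supports or phases give $\|\tilde{\mathbf x}-\tilde{\mathbf x}'\|\ge c_0d/\sqrt\Lambda$. Otherwise the radii differ, and $|\nu-\nu'|\ge c_0d/\Lambda$. Every symbol has energy $P-O(1/\Lambda)$, so the restricted mean of $q^{\min(\nu,\nu')}$ is at least $c_0\beta(q)$ by Lemma 1.
- One signal has at least two active UEs. Then $q^{\min(\nu,\nu')}\ge q^{1/(1+1.3\rho)}\ge M^\delta\beta(q)$. The minimum in (10) is at least $c_0d^2/\Lambda$, and the restricting event has probability at least $c_0$.

This proves the claim. Now take $d^2=C_2\Lambda/(M\tau\beta(q))$. There are $M^{O(1)}$ subcarriers and candidates, so the error probability vanishes for large $C_2$. The constellation has size
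$$|\mathcal X|\ge c_0M\min\{\beta(\alpha'),\alpha'/p\}/\sqrt\Lambda.$$
This gives the lower bounds in (5) and (6).

*4) Two rounds.* Run the same compression as a first round. On an occupied subcarrier, the expected number of forwarded samples is at least $c_0M\tau\beta(q)$. On an idle one it is $M\tau q$, which is polynomially smaller. Comparing the count with $M\tau\beta(q)/\Lambda$ identifies the occupied subcarriers with overwhelming probability.

In the second round, fresh public coins select each sample on these subcarriers with probability $\tau_2=\min\{1,\alpha'/p\}$, without censoring. This fits in the remaining $B/2$ nats. The BBU decodes from these samples alone. Given the gains, one sample has Bhattacharyya coefficient $(1+\|\tilde{\mathbf x}-\tilde{\mathbf x}'\|^2/4)^{-1}$, whose mean is at most $1-c_0d^2/\Lambda^2$. Taking $d^2=C\Lambda^3/(M\tau_2)$ gives the lower bound in (7). ∎

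### G. Proof of Theorem 3: Converse

*1) Pairing.* Suppose that the disc $|x|^2\le P$ is partitioned into at most $|\mathcal X|/2$ cells. Then at least half of the constellation points can be paired within cells. Let $x'$ be the partner of $x$. Let $\mathcal N(\mathbf x)$ consist of the signals obtained by replacing the symbol of one lone UE by its partner. Lemma 2, with $n=s/2$ and $\kappa=1$, gives
$$\frac1{|\mathcal X|}\sum_{x\text{ paired}}\bar D(x,x')\ge\frac\Lambda4\tag{11}$$
for large $M$. Here $\bar D(x,x')$ is the divergence between the observations when a lone UE sends $x$ and when it sends $x'$. It is averaged over the UE, the other subcarriers and $\mathcal S$.

*2) Truncation.* The claimed bounds on $|\mathcal X|$ are polynomially large, so we may assume that $|\mathcal X|$ is too. All cells below then have diameter at most $M^{-\delta}$.

For one sample $y=\mu+n$, put $\mu=ghx$, $\mu'=ghx'$ and
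$$\ell=\frac{dP_{\mu'}}{dP_\mu}=\exp\big(2\,\mathrm{Re}(n^*(\mu'-\mu))-|\mu'-\mu|^2\big).$$
Define $\mathcal G=\{|h|^2+|n|^2\le10\Lambda\}$, $\phi=(\ell-1)\mathbf 1_{\mathcal G}$ and $m_0=\int\phi\,dP_\mu$. Then $|\phi|\le\Phi:=C\Lambda|x-x'|=o(1)$. The fourth moment of $\ell$ is bounded, so (8) and the Cauchy–Schwarz inequality give
$$\mathbb E\int_{\mathcal G^c}\big((\ell-1)^2+|\ln\ell|\big)dP_\mu=O(M^{-4}),\qquad\mathbb Em_0^2=O(M^{-4}).\tag{12}$$

*3) Interactive protocols.* Use square cells, so that $|x-x'|^2\le C/|\mathcal X|$. Data processing gives $\bar D\le M|x-x'|^2$, and hence $|\mathcal X|\le CM$.

Let $Q_i$ be the law of $y_i^{[c]}$ given $(\Pi,\mathbf x,\mathcal S)$. By (1), the likelihood ratio of $\Pi$ is $\prod_i\int\ell\,dQ_i$. Put $t_i=\int\phi\,dQ_i$. Jensen's inequality under the probability measure $(1+\phi)\,dQ_i/(1+t_i)$ gives
$$-\ln\int\ell\,dQ_i\le-t_i+t_i^2+2\int_{\mathcal G^c}|\ln\ell|\,dQ_i.$$
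The mean of $Q_i$ over $\Pi$ is $P_\mu$, and Pinsker's inequality gives $(t_i-m_0)^2\le2\Phi^2D(Q_i\|P_\mu)$. By (12), RRH $i$ contributes at most $2\Phi^2\,\mathbb ED(Q_i\|P_\mu)+O(M^{-2})$ to the divergence.

A subcarrier has a lone UE with probability $(1-o(1))p$. By (2), the average of $D(Q_i\|P_\mu)$ on that event is at most $2\alpha/p$. So (11) gives $\Lambda/4\le C\Lambda^2M\alpha/(p|\mathcal X|)+o(1)$, that is,
$$|\mathcal X|\le C\Lambda M\alpha/p.\tag{13}$$
This proves the upper bound in (7).

*4) One-way protocols: divergence bound.* Use the local experiment of Appendix E with $J=J_i$ and $r=2\alpha$, and fix any $\gamma\in(0,\lambda^{-2})$. Put $L=\int w\,dP_\mu$ and $L'=\int\ell w\,dP_\mu$. The messages are conditionally independent, and relative entropy is at most the chi-square divergence. Therefore
$$\bar D(x',x)\le M\,\mathbb E[(L'-L)^2/L].$$

Let $\phi_0=\phi-m_0$, which has mean zero and satisfies $|\phi_0|\le2\Phi$. Then
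$$L'-L=T+\int(\ell-1-\phi_0)w\,dP_\mu,\qquad T=\int\phi_0w\,dP_\mu=\int\phi_0(u+v)\,dP_\mu.$$
By the Cauchy–Schwarz inequality and (12), the square of the second term of $L'-L$, divided by $L$, has mean $O(M^{-4})$.

If $L\ge1/2$, then $1+A\le2+L\le5L$. Since $\int u\,dP_\mu\le L$, it follows that
$$T^2/L\le2\int\phi_0^2u\,dP_\mu+40\Phi^2\chi(A).$$
If $L<1/2$, then $A>1/2$, and $T^2/L\le4\Phi^2L\le12\Phi^2\chi(A)$. Write $\beta_0=\beta(\alpha/\Lambda)=M^{-a/\lambda+o(1)}$. Lemma 4 now gives
$$\bar D(x',x)\le CM\,\mathbb E\int\phi^2f\,dP_\mu+M^{1-\delta}\beta_0|x-x'|^2+o(1).\tag{14}$$
It also gives $\mathbb E\int f\,dP_0\le C\alpha/\Lambda$. By Lemmas 1 and 3, there is a fixed $c_1>0$ such that every weight $\omega$ allowed in Lemma 3 satisfies
$$\mathbb E\int f\omega\,dP_\mu\le C\beta_0\big(e^{-c_1\Lambda(\sqrt P-|x|)}+M^{-\delta}\big).\tag{15}$$

Let $\Delta_1$ and $\Delta_2$ be the real and imaginary parts of $x'/x-1$. On $\mathcal G$,
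$$\phi=2\Delta_1\mathrm{Re}(n^*\mu)-2\Delta_2\mathrm{Im}(y^*\mu)+O(\Lambda^2|x-x'|^2).$$
Take $\omega=\mathbf 1_{\mathcal G}(\mathrm{Im}(y^*\mu))^2/|y|^2\le C\Lambda$. Given $(y,g)$, the variable $\mu$ is Gaussian with variance at most one, and its mean is a real multiple of $y$. So $\mathbb E[\omega\mid y]\le1$, and this weight is allowed. We have
$$\phi^2\le C\big(\Lambda^2\Delta_1^2+\Lambda\Delta_2^2\,\omega+\Lambda^4|x-x'|^4\big).\tag{16}$$

*5) One-way protocols: choice of cells.* Put $N_0=M\beta_0/\sqrt\Lambda$, which is polynomially large. Fix a small $\epsilon>0$, and let $j_1=\lceil3c_1^{-1}\ln\Lambda\rceil$.

For $0\le j<j_1$, divide the ring $j\le\Lambda(\sqrt P-|x|)<j+1$ into polar cells. Give them radial width at most $d_j/\Lambda$ and angular width at most $d_j/\sqrt\Lambda$, where
$$d_j^2=\frac{\epsilon\,e^{c_1j}\Lambda}{M\beta_0}.$$
This takes at most $Ce^{-c_1j}N_0/\epsilon$ cells. Within a cell, $\Delta_1=O(d_j/\Lambda)$ and $\Delta_2=O(d_j/\sqrt\Lambda)$. By (14)–(16), $\bar D\le C\epsilon\Lambda+o(1)$ for either order of a pair, with $C$ independent of $\epsilon$.

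Divide the remaining inner disc into $O(N_0)$ squares of side $N_0^{-1/2}$. There (15) is at most $C\beta_0\Lambda^{-3}$. Using $\phi^2\le\Phi^2$ in (14) gives $\bar D=o(1)$.

The partition has at most $CN_0/\epsilon$ cells. For small $\epsilon$, it contradicts (11) unless $|\mathcal X|\le2CN_0/\epsilon$. This proves the upper bound in (6). Together with (13), it proves the upper bound in (5). ∎
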